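\documentclass[journal,onecolumn,12pt]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts,theorem,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\GL}{\mathrm{GL}}
\allowdisplaybreaks[4]

\title{Privacy-preserving Epidemiological Data Collection with Finitely Many Users: The Convergence Exponent, and the Capacity for $E=N-2$ in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data collection problem of Cheng, Liu and Kang, in which a data collector computes a linear combination of $K\geq2$ users' messages over $\F_q$ with the help of $N$ servers. Any $E$ servers learn nothing about the messages, no single server learns the coefficients, and the collector learns only the linear combination. The capacity is known to tend to $(N-E-1)/N$ as $K\to\infty$, and the case of finite $K$ was left open. For $E=N-2\geq1$ and even $q$, we prove that the capacity is $1/(N(1-2^{-K}))$ for every $K$. For $E=N-2\geq1$ and odd $q$, it lies between the values of this expression at $K+1$ and at $K$. For all $1\leq E\leq N-2$ and all $q$, we prove that the capacity strictly exceeds its limit, and for fixed $N$ we determine the excess within a factor $O(K)$. The excess is $(N-E)^{-K(1+o(1))}$, uniformly in $q$. We do not determine the exact capacity when $E<N-2$, or when $E=N-2$ and $q$ is odd.
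\end{abstract}
\begin{IEEEkeywords}
secure multiparty computation, epidemiological data collection, private linear computation, capacity
\end{IEEEkeywords}

\section{Introduction}
Models of an epidemic are fitted to personal health and contact records, which their owners are reluctant to disclose \cite{PEM}. An analyst usually needs only a weighted sum of these records. The weights may be sensitive too, since they show which people or regions are under study. Cheng, Liu and Kang \cite{CLK} formulated this situation as a problem with $K$ users, $N$ servers of which $E$ may pool their storage, and a data collector. They found the capacity in the limit $K\to\infty$. Their converse depends on $K$ while their rate does not, and they asked how to close the gap for finite $K$ \cite[Remark 1]{CLK}.

Two lines of work are close to this question. When the servers hold the messages in the clear, Sun and Jafar \cite{SJ} showed that privately computing a linear combination costs no more than privately retrieving a message; Mirmohseni and Maddah-Ali \cite{MM} independently settled the case of two servers and binary coefficients. When the storage is secure, Jia, Sun and Jafar \cite{JSJ} found the asymptotic capacity of retrieval, and the exact capacity for $E=N-1$ and for $(N,E)=(3,1)$, in the latter case with a binary scheme. They also observed that an all-zero query needs no answer. In the cross subspace alignment scheme used in \cite{JSJ,CLK}, this saves a fraction $q^{-(N-E-1)K}$ of the expected download. Linear computation from secure storage was studied further in \cite{JJ}, in the limit of many messages.

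In this paper we keep $K$ finite and allow every nonzero coefficient vector in $\F_q^K$. For $1\leq E\leq N-2$ and every $q$, we show that the largest fraction of the download that can be saved is $(N-E)^{-K}$ up to a factor $O(K)$, for fixed $N$. When $E=N-2\geq1$ and $q$ is a power of two, we close the gap completely. All our schemes have zero error and perfect privacy.

\section{System Model}
We use the model of \cite{CLK}. Throughout, $K\geq2$ and $1\leq E\leq N-1$, entropies are in $q$-ary units, and
\begin{align*}
M:=N-E .
\end{align*}
The messages $W_1,\dots,W_K$ are independent and uniform on $\F_q^L$. We write $W=W_{[1:K]}$.

In \emph{the upload phase}, user $k$ draws private randomness $Z_k$ and sends server $n$ a function $D_{k,n}$ of $(W_k,Z_k)$. Server $n$ stores $D_n=D_{[1:K],n}$. \emph{The privacy constraint of the users against $E$ servers} is
\begin{align}
I(D_{\mathcal E};W)=0,\qquad \forall\mathcal E\subseteq[1:N],\ |\mathcal E|\leq E. \label{P1}
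\end{align}

In \emph{the computation phase}, the collector wants $W^{\f}=\sum_kf_kW_k$ for a nonzero $\f\in\F_q^K$. (The vector $\f=0$ needs no download.) It draws randomness $Z'$ and sends server $n$ a query $Q_n^{\f}$, which is a function of $(\f,Z')$. The variables $W,Z_1,\dots,Z_K,Z'$ are independent. Server $n$ returns $A_n^{\f}=a_n(Q_n^{\f},D_n)$ for a fixed function $a_n$. \emph{The decodability constraint} asks that the collector recover $W^{\f}$ with an error probability that vanishes as $L\to\infty$, for every $\f$. By Fano's inequality,
\begin{align}
H(W^{\f}|A_{[1:N]}^{\f},Z')=o(L). \label{CC}
\end{align}
\emph{The privacy constraint of the users against the collector} is
\begin{align}
I(W;A_{[1:N]}^{\f},Q_{[1:N]}^{\f},Z'|W^{\f})=0, \label{P2}
\end{align}
and \emph{the privacy constraint of the collector against each server} is
\begin{align}
(A_n^{\f},Q_n^{\f},W)\sim(A_n^{\f'},Q_n^{\f'},W),\qquad\forall n,\ \forall\,\f,\f'\neq0. \label{P3}
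\end{align}
In \cite{CLK}, (\ref{P3}) is imposed on linearly independent pairs, which is equivalent because $K\geq2$.

The rate of a scheme is $R=L/\sum_nH(A_n^{\f})$. The capacity $C$ is the supremum of the rates achievable under these four constraints as $L\to\infty$. As in \cite{CLK}, the sizes of the uploads and of the queries are not counted.

\section{Main Result}
\begin{Theo}\label{T1}
Let $K\geq2$ and $1\leq E\leq N-2$, and let $q$ be any prime power. Then
\begin{align}
C=\frac{N-E-1}{N}\cdot\frac1{1-\delta},\qquad\text{where}\qquad
\frac{M^{-K}}{KM^2\binom NE}\leq\delta\leq M^{-K}. \label{main1}
\end{align}
In particular, $C>\frac{N-E-1}{N}$ for every finite $K$. For fixed $N$ and $E$, uniformly in $q$,
\begin{align}
\lim_{K\to\infty}\Big(C-\frac{N-E-1}{N}\Big)^{1/K}=\frac1{N-E}. \label{expo}
\end{align}
\end{Theo}

\begin{Theo}\label{T2}
Let $K\geq2$ and $E=N-2\geq1$. If $q$ is even, then
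\begin{align}
C=\frac1{N(1-2^{-K})}. \label{main2}
\end{align}
If $q$ is odd, then
\begin{align}
\frac1{N(1-2^{-K-1})}\leq C\leq\frac1{N(1-2^{-K})}. \label{main3}
\end{align}
\end{Theo}

Section \ref{Con} proves the converse of both theorems. Section \ref{Frame} describes the two phases of our schemes and reduces achievability to a choice of subspaces. The subspaces for Theorems \ref{T1} and \ref{T2} are constructed in Sections \ref{Ach1} and \ref{Ach2}. The limit (\ref{expo}) follows at once from (\ref{main1}).

\begin{Remark}
The upper bounds are known from \cite[Theorem 1]{JSJ} and from the recursion in \cite{CLK}. Our contribution is the achievability. The rate of \cite{CLK} corresponds to $\delta=0$, and skipping zero queries corresponds to $\delta=q^{-(M-1)K}$, whose exponent worsens as the field grows. For $N=3$, the value (\ref{main2}) is the retrieval capacity of \cite[Corollary 4]{JSJ}. Theorem \ref{T2} extends it to every $N\geq3$ and to arbitrary coefficients in any finite field of characteristic two.
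\end{Remark}

\begin{Remark}
For $E=N-1$, the capacity is $1/(NK)$ for every $q$, as it is for retrieval \cite[Corollary 2]{JSJ}. This follows from (\ref{upper}) and from Lemma \ref{design} with $\ell=1$ and $U_n=\mathcal T_n$.
\end{Remark}

\section{Proof of Theorems \ref{T1} and \ref{T2}: Converse}\label{Con}
We include the argument of \cite{JSJ,CLK} for completeness. Fix $\mathcal E\subseteq[1:N]$ with $|\mathcal E|=E$, and let $S$ be its complement. For $n\in S$ and $j\in[0:K]$, define
\begin{align*}
h_{n,j}=H(A_n^{\f}|Z',D_{\mathcal E},W_{[1:j]})=H(A_n^{\f}|Q_n^{\f},D_{\mathcal E},W_{[1:j]}),\qquad s_j=\sum_{n\in S}h_{n,j}.
\end{align*}
The two expressions agree because $Z'$ is independent of the messages and the storage. The second one depends on $\f$ only through the distribution of $Q_n^{\f}$, so by (\ref{P3}) it does not depend on $\f$. The following lemma relates consecutive values of $s_j$.

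\begin{Lem}\label{rec}
For $j\in[0:K-1]$, we have $s_j\geq L+s_{j+1}/M-o(L)$.
\end{Lem}
\begin{IEEEproof}
Take $\f$ to be the $(j+1)$-th unit vector. Then
\begin{align}
s_j&\geq H(A_S^{\f}|Z',D_{\mathcal E},W_{[1:j]})\nonumber\\
&=I(A_S^{\f};W_{j+1}|Z',D_{\mathcal E},W_{[1:j]})+H(A_S^{\f}|Z',D_{\mathcal E},W_{[1:j+1]})\nonumber\\
&\geq L-o(L)+\max_{n\in S}h_{n,j+1}, \label{c1}
\end{align}
where (\ref{c1}) follows from (\ref{P1}), from (\ref{CC}), and from the fact that $A_{\mathcal E}^{\f}$ is a function of $(Z',D_{\mathcal E})$. The maximum is at least $s_{j+1}/M$.
\end{IEEEproof}

Iterating Lemma \ref{rec} gives $\sum_{n\in S}H(A_n^{\f})\geq s_0\geq L\sum_{j=0}^{K-1}M^{-j}-o(L)$. Each server lies in a fraction $M/N$ of the sets $S$. Averaging over $S$, we obtain
\begin{align}
C\leq\Big(N\sum_{j=1}^KM^{-j}\Big)^{-1}. \label{upper}
\end{align}
For $M\geq2$, the right-hand side equals $\frac{M-1}{N(1-M^{-K})}$. This gives all the upper bounds in Theorems \ref{T1} and \ref{T2}.

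\section{Proof of Theorems \ref{T1} and \ref{T2}: The Upload and Computation Phases}\label{Frame}
The users will apply replicated secret sharing \cite{ISN}, which was combined with linear codes to reduce download in \cite{FIKW}. The answers will be masked with randomness common to the servers, as in symmetric private information retrieval \cite{GIKM,SJS}. Here one of the users supplies that randomness.

Let $\F$ be a finite extension of $\F_q$, let $V=\F^K$ with standard basis $e_1,\dots,e_K$, and let $Y$ be an $\F$-vector space of dimension $\ell$. Let $\mathcal S$ be the family of all $M$-subsets of $[1:N]$, and put
\begin{align*}
\mathcal T=\bigoplus_{S\in\mathcal S}V\otimes Y,\qquad
\mathcal T_n=\bigoplus_{S\in\mathcal S:\,n\in S}V\otimes Y\subseteq\mathcal T.
\end{align*}
An element $P\in\GL(Y)$ acts on $\mathcal T$ by applying $I\otimes P$ in every summand. A \emph{design} with parameters $(\ell;d_1,\dots,d_N)$ assigns to each nonzero $\f\in\F_q^K$ jointly distributed random subspaces $U_n\subseteq\mathcal T_n$, $n\in[1:N]$, such that:
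\begin{itemize}
\item[(D1)] for every $y\in Y$, the vector $(\f\otimes y)_{S\in\mathcal S}$ lies in $U_1+\dots+U_N$;
\item[(D2)] $\dim U_n\leq d_n$ for every $n$;
\item[(D3)] for every $n$, the distribution of the $\GL(Y)$-orbit of $U_n$ does not depend on $\f$.
\end{itemize}
The next lemma shows that these three properties suffice.

\begin{Lem}\label{design}
If $E\geq1$ and a design with parameters $(\ell;d_1,\dots,d_N)$ exists, then $C\geq\ell/\sum_nd_n$.
\end{Lem}
\begin{IEEEproof}
Put $\rho=\sum_nd_n$ and $L=\ell\,[\F:\F_q]$. Identify $\F_q^L$ with the dual space $Y^*$ by an $\F_q$-linear isomorphism, so that $W_k,W^{\f}\in Y^*$.

In the upload phase, user $k$ chooses shares $W_{k,S}\in Y^*$, $S\in\mathcal S$, uniformly subject to $\sum_SW_{k,S}=W_k$, and sends $W_{k,S}$ to the servers in $S$. User 1 also sends the same independent uniform vector $\xi\in\F^\rho$ to all servers. A set of $E$ servers misses the shares indexed by its complement, and the other shares are uniform and independent of $W$. Hence (\ref{P1}) holds. Define $\mathbf w\in\mathcal T^*$ by sending $e_k\otimes y$ in the summand $S$ to $W_{k,S}(y)$. Server $n$ knows the restriction of $\mathbf w$ to $\mathcal T_n$, and
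\begin{align}
\mathbf w\big((\f\otimes y)_{S\in\mathcal S}\big)=W^{\f}(y). \label{wf}
\end{align}

In the computation phase, the collector draws $U_1,\dots,U_N$ and applies one independent uniform $P\in\GL(Y)$ to all of them. We keep the names $U_n$. Properties (D1) and (D2) are preserved. By (D3), the distribution of $U_n$ itself is now independent of $\f$. By (D1), the collector can choose linear maps $G_n:Y\to U_n$ with $\sum_nG_ny=(\f\otimes y)_{S\in\mathcal S}$. Let
\begin{align*}
\mathcal N=\Big\{(b_1,\dots,b_N)\in\bigoplus_nU_n^*:\ \sum_nb_n\circ G_n=0\Big\}.
\end{align*}
We claim that $\mathcal N$ projects onto each $U_n^*$. Since $E\geq1$, some $S\in\mathcal S$ avoids $n$. Only the servers in $S$ contribute to the summand $S$, so $G_my=0$ for all $m\in S$ implies $\f\otimes y=0$. Thus $y\mapsto(G_my)_{m\in S}$ is injective. Every functional on $Y$, in particular $-b_n\circ G_n$ for any $b_n\in U_n^*$, therefore has the form $\sum_{m\in S}b_m\circ G_m$. This proves the claim.

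The collector draws $\Theta=(\Theta_1,\dots,\Theta_N)$ uniformly among the surjective linear maps $\F^\rho\to\mathcal N$. The query and the answer of server $n$ are
\begin{align*}
Q_n^{\f}=(U_n,\Theta_n),\qquad A_n^{\f}=\mathbf w|_{U_n}+\Theta_n\xi\in U_n^*.
\end{align*}
The answer is written in a basis determined by $U_n$ and padded to $d_n$ symbols of $\F$.

We now verify the remaining constraints. By (\ref{wf}), $\sum_nA_n^{\f}\circ G_n=W^{\f}$, so decoding never fails. Given $Z'$ and all the shares, the tuple of answers is uniform on $\{(b_n)_n:\sum_nb_n\circ G_n=W^{\f}\}$. This set depends only on $(Z',W^{\f})$, which gives (\ref{P2}). Given $U_{[1:N]}$, the map $\Theta_n:\F^\rho\to U_n^*$ is surjective by the claim, and its distribution is invariant under $\GL(\F^\rho)$. It is therefore uniform among such surjections. So the distribution of $Q_n^{\f}$ does not depend on $\f$. Since the query is independent of the messages and the storage, (\ref{P3}) follows.

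The rate is at least $\ell/\rho$. Independent repetitions give arbitrarily large $L$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T1}: Achievability when $E\leq N-2$}\label{Ach1}
We run $r$ parallel rounds, each of which delivers $M-1$ desired symbols for $N$ downloaded ones, and we arrange for server 1 to send one symbol fewer. This leaves a trace of $\f$ in the queries of the other servers. We hide the trace with the help of the private computation scheme of Sun and Jafar \cite{SJ}, run separately for each $S\in\mathcal S$ that contains server 1.

For a vector space $X'$, a set $S\in\mathcal S$ and $x\in X'$, let $[x]_{n,m}\in(X')^S$ be the tuple with $x$ in position $n$, $-x$ in position $m$, and zeros elsewhere. Put $[x]_{n,n}=0$. Then $[x]_{n,m}+[x]_{m,p}=[x]_{n,p}$.

The following lemma is the scheme of \cite{SJ} in the form that we need. Its tree of queries is theirs, and their index and sign assignments are expressed here through exterior powers.

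\begin{Lem}\label{SJlem}
Let $S\in\mathcal S$ with $M\geq2$, let $X'$ be an $\F$-vector space of dimension $tM^K$, and let $Y'\subseteq(X')^S$ be the space of tuples with sum zero. For every nonzero $\f\in V$ there are linear maps $B_n:X'\to V\otimes Y'$, $n\in S$, such that:
\begin{itemize}
\item[(i)] $B_nx-B_mx=\f\otimes[x]_{n,m}$ for all $x\in X'$ and $n,m\in S$;
\item[(ii)] the $M$ subspaces $\ker B_n$ have dimension $t$ and are linearly independent;
\item[(iii)] for each $n$, the $\GL(Y')$-orbit of the image $B_n(X')$ does not depend on $\f$.
\end{itemize}
\end{Lem}
\begin{IEEEproof}
By taking direct sums, we may assume $t=1$. Write $V=\F\f\oplus V'$. For $j\geq1$, define the injective map $\Delta:\Lambda^jV\to V\otimes\Lambda^{j-1}V$ by
\begin{align*}
\Delta(v_1\wedge\dots\wedge v_j)=\sum_{i=1}^j(-1)^{i-1}v_i\otimes(v_1\wedge\dots\wedge v_{i-1}\wedge v_{i+1}\wedge\dots\wedge v_j),
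\end{align*}
and put $\Delta=0$ on $\Lambda^0V$. It satisfies
\begin{align}
\Delta(\f\wedge\omega)=\f\otimes\omega-\big(I\otimes(\f\wedge\cdot)\big)\Delta\omega. \label{leib}
\end{align}

A \emph{word} is a nonempty sequence of elements of $S$ in which consecutive letters differ. There are $M(M-1)^j$ words of length $j+1$, and $\sum_jM(M-1)^j\binom{K-1}j=M^K$. We can therefore write $X'=\bigoplus_wX_w$, where $X_w$ is a copy of $\Lambda^jV'$ when $w$ has length $j+1$. In particular, $X_w=0$ for words longer than $K$. Denote the copy of $\omega\in\Lambda^jV'$ in $X_w$ by $\omega_w$. If $w$ ends in $p$ and $n\neq p$, put $Y_{wn}=\{[x]_{n,p}:x\in X_w\}$. Put $Y_w=0$ for one-letter words. Then $Y'=\bigoplus_wY_w$.

Let $w$ have length $j+1\leq K$ and last letter $p$, and let $n\neq p$. We define $\lambda_{wn}:\Lambda^jV\to Y'$ recursively by
\begin{align*}
\lambda_{wn}(\omega)=[\omega_w]_{n,p}\quad(\omega\in\Lambda^jV'),\qquad
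\lambda_{wn}(\f\wedge\eta)=-\lambda_w(\eta)\quad(\eta\in\Lambda^{j-1}V'),
\end{align*}
where the second rule is absent for $j=0$. The map $\lambda_{wn}$ is an isomorphism onto $Y_{wn}\oplus Y_w$. For $\omega\in\Lambda^jV'$, set
\begin{align*}
B_p\omega_w=(I\otimes\lambda_w)\Delta\omega,\qquad
B_n\omega_w=B_p\omega_w+\f\otimes[\omega_w]_{n,p}\quad(n\neq p),
\end{align*}
where the first expression means $0$ for $j=0$. Then (i) holds.

Fix $n$, and let $w$ be a word of length $j+1\leq K$ that does not end in $n$. By (\ref{leib}),
\begin{align}
B_n(\omega_w+\omega'_{wn})=(I\otimes\lambda_{wn})\Delta(\f\wedge\omega+\omega'),
\qquad\omega\in\Lambda^jV',\ \omega'\in\Lambda^{j+1}V'. \label{block}
\end{align}
So $B_n$ maps $X_w\oplus X_{wn}$ isomorphically onto $(I\otimes\lambda_{wn})\Delta(\Lambda^{j+1}V)$. As $w$ varies, the pairs $\{w,wn\}$ are disjoint, and they cover every word of length at most $K$ except the one-letter word $n$. Hence the images of the maps $\lambda_{wn}$ are independent, and $\ker B_n$ is the line indexed by the one-letter word $n$. This proves (ii).

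Finally, by (\ref{block}), $B_n(X')$ is the image under $I\otimes\lambda$ of the subspace $\bigoplus_w\Delta(\Lambda^{j+1}V)$, where $\lambda:\bigoplus_w\Lambda^jV\to Y'$ is injective. Neither this subspace nor the domain of $\lambda$ depends on $\f$. Any two injections of the same space into $Y'$ differ by an element of $\GL(Y')$, which proves (iii).
\end{IEEEproof}

First, we specify the rounds. Let $\mathcal S_1=\{S\in\mathcal S:1\in S\}$, and put
\begin{align}
t=K(M-1),\qquad r_0=\binom{N-2}{M-2},\qquad r=r_0+\binom{N-1}{M-1}tM^K. \label{rdef}
\end{align}
Let $X=\F^r$, with componentwise multiplication. Partition the coordinates so that
\begin{align*}
X=X_0\oplus\bigoplus_{S\in\mathcal S_1}X_S,\qquad\dim X_0=r_0,\quad\dim X_S=tM^K.
\end{align*}
We use evaluation points $\alpha_1,\dots,\alpha_N\in X$ that take $N$ distinct values in every coordinate. For $n\in S\in\mathcal S$, put
\begin{align*}
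c_{n,S}=\prod_{m\in S\setminus\{n\}}(\alpha_n-\alpha_m)^{-1}\in X.
\end{align*}
Let $\psi\in X_0$ be the vector that is $1$ in the coordinates of $X_0$. For $n\in S\in\mathcal S_1$, put $\psi_{n,S}=c_{n,S}^{-1}c_{1,S}\psi$. The next lemma lets us separate the traces left by different sets $S$.

\begin{Lem}\label{points}
For a large enough extension $\F$, the points $\alpha_1,\dots,\alpha_N$ can be chosen so that, for every $n\neq1$, the vectors $\psi_{n,S}$ with $\{1,n\}\subseteq S$ are linearly independent.
\end{Lem}
\begin{IEEEproof}
Fix $n\neq1$ and write $S=\{1,n\}\cup J$. There are $r_0$ such sets $J$, and
\begin{align*}
\psi_{n,S}=-\psi\prod_{m\in J}\frac{\alpha_n-\alpha_m}{\alpha_1-\alpha_m}.
\end{align*}
The determinant of these $r_0$ vectors is a rational function of the coordinates of the points. To see that it is nonzero, index the coordinates of $X_0$ by the sets $J'$ of the same kind. In coordinate $J'$, substitute $\alpha_m=\alpha_n$ for all $m\notin J'\cup\{1,n\}$. The matrix becomes diagonal with nonzero diagonal entries.

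The product of the numerators of these $N-1$ determinants and of all coordinates of all differences $\alpha_n-\alpha_m$, $n\neq m$, is thus a nonzero polynomial. It has a non-root over a large enough $\F$.
\end{IEEEproof}

Let $Y$ be the space of polynomials of degree at most $M-2$ with coefficients in $X$, so that $\ell=(M-1)r$. It splits in the same way as $X$, namely $Y=Y_0\oplus\bigoplus_{S\in\mathcal S_1}Y_S$. By Lagrange interpolation in each coordinate, for every $S\in\mathcal S$ the map
\begin{align*}
y\mapsto\big(c_{n,S}\,y(\alpha_n)\big)_{n\in S}
\end{align*}
is an isomorphism from $Y$ onto the tuples in $X^S$ with sum zero, and it respects the splitting. Write $[x]^S_{n,m}\in Y$ for the preimage of $[x]_{n,m}$. For every $p\in S$,
\begin{align}
\sum_{n\in S}c_{n,S}\,y(\alpha_n)=0,\qquad\sum_{n\in S}\big[c_{n,S}\,y(\alpha_n)\big]^S_{n,p}=y. \label{lagr}
\end{align}

Next, we construct the queries. For every $S\in\mathcal S$ we choose linear maps $B_{n,S}:X\to V\otimes Y$, $n\in S$, that satisfy
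\begin{align}
B_{n,S}x-B_{m,S}x=\f\otimes[x]^S_{n,m}. \label{align}
\end{align}
Some of their values are prescribed, as follows. For $S\in\mathcal S_1$, let $B^\circ_{n,S}:X_S\to V\otimes Y_S$ be the maps of Lemma \ref{SJlem}, and put
\begin{align*}
\Phi_S=\operatorname{span}\big\{[c_{1,S}\psi]^S_{n,1}:n\in S\big\}\subseteq Y_0.
\end{align*}
The space $\Phi_S$ does not depend on $\f$, and $\dim(V\otimes\Phi_S)=t$. By Lemma \ref{SJlem}(ii), there is a linear map $J_S:X_S\to V\otimes\Phi_S$ that sends each of the $M$ kernels $\ker B^\circ_{n,S}$ onto $V\otimes\Phi_S$. For $S\in\mathcal S_1$ and $n\in S$, we prescribe
\begin{align}
B_{n,S}(c_{1,S}\psi)=\f\otimes[c_{1,S}\psi]^S_{n,1},\qquad
B_{n,S}x=B^\circ_{n,S}x+J_Sx\quad(x\in X_S). \label{presc}
\end{align}
These values are consistent with (\ref{align}). For $S\notin\mathcal S_1$, nothing is prescribed.

Independently for each $S$, pick one $p\in S$, choose $B_{p,S}$ uniformly among the linear maps with the prescribed values, and define the other $B_{n,S}$ by (\ref{align}). Each $B_{n,S}$ is a fixed translate of $B_{p,S}$, so it too is uniform among the maps with its prescribed values. Finally, put
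\begin{align*}
T_{n,S}x=B_{n,S}(c_{n,S}x),\qquad U_n=\big\{(T_{n,S}x)_{S\ni n}:x\in X\big\}.
\end{align*}

We now verify that this is a design. For (D1), let $y\in Y$ and take $x=y(\alpha_n)$ at server $n$. In the summand $S$, the sum of the resulting vectors is
\begin{align}
\sum_{n\in S}T_{n,S}\,y(\alpha_n)
&=B_{p,S}\Big(\sum_{n\in S}c_{n,S}\,y(\alpha_n)\Big)+\f\otimes\sum_{n\in S}\big[c_{n,S}\,y(\alpha_n)\big]^S_{n,p}\label{a1}\\
&=\f\otimes y, \label{a2}
\end{align}
where (\ref{a1}) follows from (\ref{align}), and (\ref{a2}) follows from (\ref{lagr}).

For (D2), we have $T_{1,S}\psi=0$ for every $S\in\mathcal S_1$ by (\ref{presc}). So we may take $d_1=r-1$, and $d_n=r$ for $n\neq1$.

For (D3), fix $n$. The maps $T_{n,S}$, $S\ni n$, are independent. If $S\notin\mathcal S_1$, then $T_{n,S}$ is uniform. If $S\in\mathcal S_1$, then $T_{n,S}$ is a uniform extension of a fixed map $\tau_S^{\f}$ defined on
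\begin{align*}
X_{n,S}=\F\psi_{n,S}\oplus X_S.
\end{align*}
By the choice of $J_S$, the image of $X_S$ under $\tau_S^{\f}$ contains $V\otimes\Phi_S$. That space contains $\tau_S^{\f}\psi_{n,S}$ by (\ref{presc}). Hence
\begin{align}
\tau_S^{\f}(X_{n,S})=\tau_S^{\f}(X_S)=(V\otimes\Phi_S)\oplus B^\circ_{n,S}(X_S). \label{image}
\end{align}

Let $\f'$ be another nonzero vector. By Lemma \ref{SJlem}(iii), there is $P\in\GL(Y)$ that is the identity on $Y_0$, preserves every $Y_S$, and carries the space (\ref{image}) for $\f$ to the space (\ref{image}) for $\f'$, simultaneously for all $S\in\mathcal S_1$ containing $n$. Two linear maps with the same domain and the same image differ by an automorphism of the domain. So there are $\Pi_S\in\GL(X_{n,S})$ with
\begin{align*}
\tau_S^{\f'}=(I\otimes P)\,\tau_S^{\f}\,\Pi_S.
\end{align*}
If $n\neq1$, the spaces $X_{n,S}$ are independent by Lemma \ref{points}, so the $\Pi_S$ have a common extension $\Pi\in\GL(X)$. If $n=1$, then $\psi_{1,S}=\psi$, and both $\tau_S^{\f}$ and $\tau_S^{\f'}$ vanish on it. By (\ref{image}) we can then choose $\Pi_S$ to fix $\psi$ and preserve $X_S$, and again there is a common extension $\Pi$.

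The map $T\mapsto(I\otimes P)T\Pi$ is a bijection on the linear maps $X\to V\otimes Y$. It takes the extensions of $\tau_S^{\f}$ onto the extensions of $\tau_S^{\f'}$. It therefore takes the joint distribution of $(T_{n,S})_{S\ni n}$ for $\f$ to the one for $\f'$. Precomposing all these maps with $\Pi$ does not change $U_n$. So $U_n$ for $\f'$ is distributed as $PU_n$ for $\f$, which proves (D3).

Lemma \ref{design} now gives
\begin{align*}
C\geq\frac{(M-1)r}{Nr-1},\qquad\text{that is,}\qquad\delta\geq\frac1{Nr}.
\end{align*}
By (\ref{rdef}), $r\leq\binom{N-1}{M-1}KM^{K+1}$. Since $N\binom{N-1}{M-1}=M\binom NE$, we get $Nr\leq KM^{K+2}\binom NE$. This completes the proof of Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}: Achievability when $E=N-2$}\label{Ach2}
Here $M=2$, so each share is held by a pair of servers. We now let all $N$ servers shorten their answers at once. The following lemma reduces this task to finding suitable operators.

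\begin{Lem}\label{pairs}
Let $M=2$ and $|\F|\geq N\geq3$, and let $X$ be an $\F$-vector space of dimension $r$. Suppose that for each nonzero $\f\in\F_q^K$ there are random linear operators $z_{m,k}$ on $X$, $m\in[1:N]$, $k\in[1:K]$, with the following properties for every $n\in[1:N]$.
\begin{itemize}
\item[(a)] The common kernel of $z_{n,1},\dots,z_{n,K}$ has dimension at least $\kappa$.
\item[(b)] Put $z^{[n]}_{n,k}=z_{n,k}$, and $z^{[n]}_{m,k}=f_kI-z_{m,k}$ for $m\neq n$. Then $z^{[n]}_{m,k}=P\hat z_{m,k}P'$ for all $m,k$, where $P,P'\in\GL(X)$ are random and the distribution of the family $(\hat z_{m,k})_{m,k}$ does not depend on $\f$.
\end{itemize}
Then $C\geq\dfrac{2r}{N(2r-\kappa)}$.
\end{Lem}
\begin{IEEEproof}
Let $Y=X\otimes\F^2$, and choose pairwise independent vectors $v_1,\dots,v_N\in\F^2$. For $S=\{n,m\}$ we have $Y=(X\otimes v_n)\oplus(X\otimes v_m)$. Define $T_{n,S}:Y\to V\otimes Y$ by
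\begin{align*}
T_{n,S}(x\otimes v_n+x'\otimes v_m)=\sum_{k=1}^Ke_k\otimes\big(z^{[n]}_{n,k}x\otimes v_n+z^{[n]}_{m,k}x'\otimes v_m\big),
\end{align*}
and let $U_n=\{(T_{n,S}y)_{S\ni n}:y\in Y\}$.

We have $T_{n,S}y+T_{m,S}y=\f\otimes y$, which gives (D1). If $x$ lies in the common kernel in (a), then $T_{n,S}(x\otimes v_n)=0$ for every $S\ni n$. So (D2) holds with $d_n=2r-\kappa$. Let $\hat U_n$ be defined as $U_n$ is, with $\hat z$ in place of $z^{[n]}$. By (b), $U_n$ is the image of $\hat U_n$ under $P\otimes I\in\GL(Y)$, which gives (D3). Now apply Lemma \ref{design}.
\end{IEEEproof}

\subsection{Even $q$}
Choose $\F$ with $|\F|\geq N$ that contains elements $\theta_1,\dots,\theta_K$ linearly independent over $\F_q$. Consider the commutative algebra
\begin{align*}
\mathcal A=\F[x_1,\dots,x_K]/(x_1^2-\theta_1^2,\dots,x_K^2-\theta_K^2).
\end{align*}
The squarefree monomials form a basis. The parity of the degree gives a grading $\mathcal A=\mathcal A_0\oplus\mathcal A_1$, with both parts of dimension $2^{K-1}$. Because the characteristic is two, the partial derivatives $\partial_k$ annihilate the generators of the ideal. They therefore define derivations of $\mathcal A$, and these exchange $\mathcal A_0$ and $\mathcal A_1$.

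We identify an element of $\mathcal A$ with the operator of multiplication by it, and products below are compositions of operators. Put $u=\sum_kf_kx_k\in\mathcal A_1$. Then $u^2=(\sum_kf_k\theta_k)^2$ is a nonzero scalar, so $u$ is a unit. Likewise $x_1$ is a unit. The Leibniz rule gives
\begin{align}
\partial_k\,u=f_kI+u\,\partial_k. \label{weyl}
\end{align}

Let $X=\mathcal A_0$. Draw $\mu_1,\dots,\mu_N$ independently and uniformly from the units in $\mathcal A_0$, and define
\begin{align*}
z_{m,k}=u\,\mu_m\,\partial_k\,\mu_m^{-1}:X\to X.
\end{align*}
All of $z_{n,1},\dots,z_{n,K}$ vanish on the element $\mu_n$, so (a) holds with $\kappa=1$.

For (b), fix $n$. Put $\nu_n=\mu_n$, and $\nu_m=u^{-1}\mu_m$ for $m\neq n$. For $m\neq n$,
\begin{align}
f_kI-z_{m,k}&=\mu_m(f_kI+u\,\partial_k)\mu_m^{-1}\label{b1}\\
&=\mu_m\,\partial_k\,u\,\mu_m^{-1}\label{b2}\\
&=u\,\nu_m\,\partial_k\,\nu_m^{-1},\nonumber
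\end{align}
where (\ref{b1}) uses commutativity and characteristic two, and (\ref{b2}) follows from (\ref{weyl}). Thus, for every $m$ including $m=n$,
\begin{align*}
z^{[n]}_{m,k}=(ux_1)\,\hat z_{m,k},\qquad\hat z_{m,k}=x_1^{-1}\nu_m\,\partial_k\,\nu_m^{-1}.
\end{align*}
Here $ux_1$ is a unit in $\mathcal A_0$, so it acts invertibly on $X$. Multiplication by $u^{-1}$ is a bijection from the units in $\mathcal A_0$ onto the units in $\mathcal A_1$. So, whatever $\f$ is, the $\nu_m$ are independent, $\nu_n$ is a uniform unit in $\mathcal A_0$, and every other $\nu_m$ is a uniform unit in $\mathcal A_1$. This proves (b).

Lemma \ref{pairs} with $r=2^{K-1}$ and $\kappa=1$ gives $C\geq2^K/(N(2^K-1))$. This meets (\ref{upper}) and proves (\ref{main2}).

\subsection{Odd $q$}
We replace the derivations by anticommuting operators. Choose $\F$ with $|\F|\geq N$. Order the set $\mathcal I=[1:N]\times[1:K]$ in any way, and call $\{m\}\times[1:K]$ its $m$-th \emph{group}. Let $X$ be the exterior algebra of $\F^{\mathcal I}$, so that $r=2^{NK}$. Let $\varepsilon_i$ be exterior multiplication by the $i$-th basis vector, and let $\iota_i$ be the corresponding contraction. With $\{a,b\}=ab+ba$, these operators satisfy the classical anticommutation relations
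\begin{align}
\varepsilon_i^2=\iota_i^2=0,\qquad\{\varepsilon_i,\varepsilon_j\}=\{\iota_i,\iota_j\}=0,\qquad\{\iota_i,\varepsilon_j\}=1_{i=j}I. \label{CAR}
\end{align}
Let $\Gamma$ act as $(-1)^j$ in degree $j$. It anticommutes with all $\varepsilon_i$ and $\iota_i$. We use two standard facts.

\emph{Fact 1.} The common kernel of $s$ pairwise anticommuting square-zero operators on $X$ has dimension at least $2^{-s}r$. Indeed, each operator preserves the common kernel of the previous ones, and it vanishes on a subspace of at least half the dimension of that kernel.

\emph{Fact 2.} If operators $\varepsilon_i',\iota_i'$, $i\in\mathcal I$, on $X$ satisfy (\ref{CAR}), then some $P_0\in\GL(X)$ has $\varepsilon_i'=P_0\varepsilon_iP_0^{-1}$ and $\iota_i'=P_0\iota_iP_0^{-1}$ for all $i$. To see this, use Fact 1 to pick $\zeta\neq0$ annihilated by all $\iota'_i$. Define $P_0(\varepsilon_{i_1}\cdots\varepsilon_{i_s}1)=\varepsilon'_{i_1}\cdots\varepsilon'_{i_s}\zeta$. By (\ref{CAR}), $P_0$ intertwines the two families. Its kernel is invariant under contractions and does not contain $1$. Every nonzero element can be contracted to a nonzero scalar, so the kernel is zero.

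Call an array $\beta=(\beta_{ij})_{i<j}$ over $\F$ \emph{admissible} if $\beta_{ij}=0$ whenever $i$ and $j$ lie in the same group. Draw $\beta$ uniformly among the admissible arrays. Write $f_i=f_k$ for $i=(m,k)$, and put
\begin{align*}
\gamma_i=\gamma_i(\beta)=\iota_i+\sum_{j>i}\beta_{ij}\varepsilon_j,\qquad
g=\Gamma+\sum_{i\in\mathcal I}f_i\varepsilon_i,\qquad z_{m,k}=g\,\gamma_{(m,k)}.
\end{align*}
From (\ref{CAR}) we obtain
\begin{gather*}
\gamma_i^2=0,\qquad\{\gamma_i,\gamma_j\}=\beta_{ij}I\quad(i<j),\qquad\{\gamma_i,\varepsilon_j\}=1_{i=j}I,\\
g^2=I,\qquad\{g,\gamma_i\}=f_iI,\qquad\{g,\varepsilon_j\}=0.
\end{gather*}
The $\gamma_i$ in one group anticommute, so (a) holds with $\kappa=2^{-K}r$ by Fact 1.

For (b), fix $n$. For $i$ in the $n$-th group, put $\gamma_i'=\gamma_i$ and $\varepsilon_i'=\varepsilon_i$. For all other $i$, put
\begin{align*}
\gamma_i'=g\gamma_ig=f_ig-\gamma_i,\qquad\varepsilon_i'=-\varepsilon_i.
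\end{align*}
Then $z^{[n]}_{m,k}=g\gamma'_{(m,k)}$ for all $m,k$. Moreover,
\begin{align*}
(\gamma_i')^2=0,\qquad\{\gamma_i',\varepsilon_j'\}=1_{i=j}I,\qquad\{\gamma_i',\gamma_j'\}=\beta'_{ij}I\quad(i<j),
\end{align*}
where $\beta'_{ij}=f_if_j-\beta_{ij}$ if exactly one of $i,j$ lies in the $n$-th group, and $\beta'_{ij}=\beta_{ij}$ otherwise. Whatever $\f$ is, $\beta'$ is uniform among the admissible arrays.

Put $\iota_i'=\gamma_i'-\sum_{j>i}\beta'_{ij}\varepsilon_j'$. Then $(\iota_i')^2=0$ and $\{\iota_i',\varepsilon_j'\}=1_{i=j}I$, and for $i<j$ we have $\{\iota_i',\iota_j'\}=(\beta'_{ij}-\beta'_{ij})I=0$. So $\varepsilon_i',\iota_i'$ satisfy (\ref{CAR}), and Fact 2 gives $\gamma_i'=P_0\gamma_i(\beta')P_0^{-1}$. Therefore (b) holds with
\begin{align*}
P=gP_0,\qquad P'=P_0^{-1},\qquad\hat z_{m,k}=\gamma_{(m,k)}(\beta').
\end{align*}
Lemma \ref{pairs} with $\kappa=2^{-K}r$ gives $C\geq1/(N(1-2^{-K-1}))$. Together with (\ref{upper}), this proves (\ref{main3}).

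\section{Conclusion}
We have shown that for $1\leq E\leq N-2$, a finite number of users always permits a rate above the asymptotic capacity, and that over every field the gain decays exponentially with base $N-E$. For $E=N-2\geq1$ and fields of characteristic two, we have found the capacity for every $K\geq2$. Two gaps remain in the saved fraction $\delta$: a factor of two when $E=N-2$ and $q$ is odd, and a factor $O(K)$ for fixed $N$ when $E<N-2$. Our schemes also use larger uploads and queries than the scheme of \cite{CLK}, and we have not tried to minimize them.

\end{document}
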